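\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\Nz}{\mathbb{N}_0}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cG}{\mathcal{G}}

\title{Bounded Histograms of Low Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a continuous density $p$ on $[0,1]^d$, we ask how many cells a bounded piecewise constant density needs in order to approximate $p$ within $\eps$ in star discrepancy. The answer depends on the contrast $a=1-\min p/\max p$. In the plane the worst-case number has the exact order $\eps^{-1-1/\lfloor 1/a\rfloor}$, and in dimension $d$ it is $\eps^{-1-\Theta(a^{1/(d-1)})}$. For the estimation problem of Yang, Su and Wong with $N$ samples, we construct a fixed binary partition with $N^{1/2+\eta}$ cells, in any dimension and for any $\eta>0$. On it, a linear estimator converges uniformly to every continuous density and attains the Monte Carlo rate. No sequence tending to zero can replace $\eta$. If the density may vanish, bounded nonnegative estimators can need $N^{d/2-o(1)}$ cells.
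\end{abstract}

\section{Introduction}
A summary of a large sample is most useful if it is \emph{accurate}, so that integrals can be computed from it, \emph{sparse}, so that it is cheap to store, and \emph{faithful}, so that its graph resembles the underlying density. Yang, Su and Wong \cite{YSW} proposed to obtain all three properties from a piecewise constant function on a binary partition. For a sample $X_1,\dots,X_N$ from a continuous density, their standard of accuracy is
\begin{equation}\label{goal}
\Big|\int f\hat p-\frac1N\sum_{i=1}^Nf(X_i)\Big|\le\frac{\theta}{\sqrt N}\,V_{HK}(f)\qquad\text{for all }f,
\end{equation}
where $V_{HK}$ is the variation of Hardy and Krause. They note that the empirical distribution meets this standard too, and they prefer their estimator for its sparsity and its lack of bumps \cite[Remark 3.4]{YSW}. They give no bound on the number of cells, and they leave pointwise convergence open. Moreover, their cellwise criterion does not imply \eqref{goal} when $d\ge2$ (Section~\ref{comparisons}). How far the three goals are compatible has thus remained unknown.

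Any two of them are easily met. A regular grid reaches discrepancy $\eps$ with bounded heights, using $\eps^{-d}$ cells. A Quasi-Monte Carlo point set reaches it with $\eps^{-1}$ points, up to logarithms \cite{ABN}, but as a density it consists of spikes. We know of no earlier bound better than $\eps^{-d}$ for a single partition with bounded heights and no smoothness assumption.

In this paper we locate the answer between these extremes. It is governed by how far the density dips below its maximum. Our contributions are the following.
\begin{itemize}
\item For $d=2$ and $\min p\ge(1-a)\max p$, we determine the number of cells \emph{up to a constant factor}, for every $a\in(0,1)$. It is $\eps^{-1-1/\lfloor1/a\rfloor}$, so the exponent jumps at $a=\frac12,\frac13,\frac14,\dots$ (Theorem~\ref{plane}).
\item In every dimension the exponent is $1+\Theta(a^{1/(d-1)})$, and it equals $d$ for $a>1-1/d$ (Theorem~\ref{general}).
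\item For strictly positive continuous densities, \eqref{goal} and \emph{uniform} convergence can be achieved together with $N^{1/2+\eta}$ cells (Theorem~\ref{estimator}). This is \emph{optimal}. Without strict positivity, the exponent for nonnegative estimators rises from $1/2$ to $d/2$ (Theorem~\ref{fixed}).
\end{itemize}

\section{Bounded Histograms of Low Discrepancy}\label{method}
Let $d\ge2$ and $\Omega=[0,1)^d$. A box is a product of half-open intervals, and continuous functions are understood to be continuous on the closed cube. A \emph{histogram} is a function $q$ that is constant on each cell of a finite partition of $\Omega$ into boxes. We write $\ell(q)$ for the number of cells. The heights need not be cell averages. The histogram is \emph{binary} if its partition arises by repeatedly cutting one box in two. We identify an integrable function with the measure that it defines.

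\begin{defn}
The star discrepancy of a finite signed measure $\rho$ on $\Omega$ is
\[
\|\rho\|_*=\sup_{x\in[0,1]^d}|\rho([0,x))|.
\]
\end{defn}

\begin{defn}\label{defL}
For $0<a<1$, let $\mathcal P_a$ be the set of continuous densities with $\min p\ge(1-a)\max p$. Let $L_d(\eps,a)$ be the least $\ell$ such that every $p\in\mathcal P_a$ has a binary histogram $q$ with
\[
\ell(q)\le\ell,\qquad \int q=1,\qquad 0\le q\le4\max p,\qquad\|q-p\|_*\le\eps .
\]
\end{defn}

For $\nu\in\Nz^d$ put $|\nu|=\sum_k\nu_k$. Inequalities and maxima ($\vee$) of vectors are coordinatewise, and $\one=(1,\dots,1)$. Given an integer $b\ge2$, the $b$-adic boxes of \emph{level} $\nu$ are the cells of the regular grid with mesh $b^{-\nu_k}$ in direction $k$. The function $E_\nu\rho$ takes the value $\rho(I)/|I|$ on each such box $I$, where $|I|$ is the volume. Put
\[
\|\rho\|_{(T)}=\max_{|\nu|\le T}\|E_\nu\rho\|_\infty .
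\]

The discrepancy is small if the averages on all grids with $|\nu|\le T$ are correct. The common refinement of these grids has $b^{dT}$ cells. We now describe a partition that carries the same averages on $b^{T+O(1)}$ cells. Fix an integer $T\ge d$ and put
\begin{equation}\label{param}
U=T+(d+1)^2,\qquad J=d(d+1)^2(U+1)^{d-2},\qquad B=J(U+2).
\end{equation}
Take an integer $K\ge U+1$ and let $b=B^K$.

If $|\nu|\le U$, a \emph{target} for $\nu$ is an integer vector $\sigma\ge\nu$ such that $T<|\sigma|\le U$ and $\sigma_k=\nu_k$ for some $k$. Targets exist. There are at most $J$ of them, since a target is determined by such a $k$, by $|\sigma|$ and by $d-2$ other coordinates. List them as $\sigma(\nu,0),\dots,\sigma(\nu,J-1)$, with repetitions if necessary. Algorithm~\ref{algo} refines the box around a point $x$ towards a current target, and the digits of $x$ occasionally change that target.

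\begin{algorithm}[t]
\caption{The cell that contains $x\in\Omega$}\label{algo}
\begin{algorithmic}[1]
\State $\nu\gets0$, $\sigma\gets0$, $s\gets1$
\While{$|\nu|\le U$}\Comment{step $s$}
\State $\nu^s\gets\nu$, \ $z^s\gets K\nu+s\one$
\State $\omega_s\gets\sum_{k=1}^d(\text{digit number $z^s_k$ of $x_k$ in base $B$})\bmod B$
\If{$\omega_s<J$} $\sigma\gets\sigma(\nu,\omega_s)$
\EndIf
\State add $1$ to the first $\nu_k$ with $\nu_k<\sigma_k$, or to $\nu_1$ if there is none
\State add $1$ to every $\nu_k$ that now equals $\sigma_k-1$\label{skip}
\State $s\gets s+1$
\EndWhile
\State \Return the $b$-adic box of level $\nu+\one$ that contains $x$
\end{algorithmic}
\end{algorithm}

To define the heights, let $A^{(k)}_j$ average over the $B$-adic intervals of length $B^{-j}$ in the variable $x_k$, with $A^{(k)}_{-1}=0$. For $m\in\Nz^d$ put
\[
A_m=\prod_kA^{(k)}_{m_k},\qquad
\Delta_m=\prod_k\big(A^{(k)}_{m_k}-A^{(k)}_{m_k-1}\big),\qquad
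[m]=\big(\lceil m_k/K\rceil\big)_{k=1}^d,
\]
and let $\cM=\{m:|[m]|\le T\}$.

During the run for $x$, call $m$ \emph{ripe} at step $s$ if $|[m]\vee\nu^s|>T$, and \emph{blocked} at step $s$ if $m_k=z^s_k$ for some $k$. For $m\in\cM$, let $s(m)$ be the first step at which $m$ is ripe and not blocked. We show in Appendix~\ref{pfrep} that this step exists and that $[m]\vee\nu^{s(m)}$ is a target for $\nu^{s(m)}$. Let $j(m)$ be the first index of this target in the list. Define the weight $w_m(x)=\prod_s\lambda_s$, the product over all steps of the run, where
\begin{equation}\label{weights}
\lambda_s=\begin{cases}
1,&s<s(m),\\
B\,\ind\{\omega_s=j(m)\},&s=s(m),\\
(1-J/B)^{-1}\,\ind\{\omega_s\ge J\},&s>s(m).
\end{cases}
\end{equation}
Finally, put
\begin{equation}\label{op}
\cL\rho=\sum_{m\in\cM}w_m\,\Delta_m\rho,\qquad
\cH\rho=E_\one\rho+\cL(\rho-E_\one\rho).
\end{equation}
Our estimator is $\cH P_N$, where $P_N$ is the empirical measure.

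\begin{rem}
A component $\Delta_m\rho$ becomes ripe when little depth remains for resolving it. The weight then moves it onto the branches that will resolve it. As in additive secret sharing, $\omega_s$ remains uniform if any one of its $d$ digits is unknown. For this reason no box with $|\nu|\le T$ detects the move.
\end{rem}

\section{Theoretical Results}
The theorems rest on four lemmas, and all proofs are in the Appendix. The first lemma is the usual discrepancy bound for nets \cite{Nie}, stated for measures. The other three contain the new work.

\begin{lem}\label{net}
Let $T\ge1$. Suppose that $\rho(I)=0$ and $|\rho|(I)\le Mb^{-T}$ for every $b$-adic box $I$ of volume $b^{-T}$. Then $\|\rho\|_*\le MT^{d-1}b^{d-1-T}$.
\end{lem}

\begin{lem}\label{rep}
There is $C=C(d)\ge1$ with the following property. Algorithm~\ref{algo} defines a binary partition with at most $b^{T+C}$ cells. For every finite signed measure $\rho$, the function $\cH\rho$ is a histogram on this partition, and
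\begin{equation}\label{match}
E_\nu\cH\rho=E_\nu\rho\qquad(|\nu|\le T).
\end{equation}
For every bounded function $p$,
\begin{equation}\label{stable}
\|\cH\rho-p\|_\infty\le CT^{d-1}\big(\|\rho-p\|_{(T)}+\|p-E_\one p\|_\infty\big).
\end{equation}
\end{lem}

In the plane, a different construction loses nothing in the admissible contrast.

\begin{lem}\label{checker}
Let $d=2$, let $T\ge2$ be an integer, and let $b$ be a multiple of $T!$. Every $p\in\mathcal P_{1/T}$ has a binary histogram $q$ with $\int q=1$, $0\le q\le4\max p$,
\[
\ell(q)\le9\,((T-1)!)^2\,b^{T+1}\qquad\text{and}\qquad\|q-p\|_*\le8(T+1)\,b^{-T}.
\]
\end{lem}

\begin{lem}\label{groove}
Let $p_0$ be a continuous density, let $T\ge1$ be an integer, and let $1/S<a\le1$, where $S=\binom{T+d-1}{d-1}$. There is $c>0$ such that, for every large integer $b$, some density
\[
p=p_0\,(1-au)/Z,\qquad u\text{ smooth},\quad0\le u\le1,\quad Z\ge\tfrac12\text{ constant},
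\]
has the following property. Every nonnegative histogram $q$ with $\|q-p\|_*\le cb^{-T}$ satisfies
\[
\ell(q)\,\|q\|_\infty\ge c\,b^{T+1}.
\]
If $T=1$ and $a>1-1/d$, the same holds with $cb^d$ on the right.
\end{lem}

\begin{rem}
The function $u$ cuts $S$ families of thin grooves into $p_0$. To reproduce grooves of relative depth $a$, a nonnegative histogram must place a fraction of about $a$ of its mass in cells that resolve them. If $aS>1$, some cells must resolve two families at once, and such cells are small.
\end{rem}

We can now state the main results.

\begin{thm}\label{plane}
For every $a\in(0,1)$ there are $c_a,C_a>0$ such that, for all small $\eps$,
\[
c_a\,\eps^{-1-1/\lfloor1/a\rfloor}\le L_2(\eps,a)\le C_a\,\eps^{-1-1/\lfloor1/a\rfloor}.
\]
\end{thm}

\begin{thm}\label{general}
For every $d\ge2$ there are $c_d,C_d>0$ such that, for every $a\in(0,1)$ and all $\eps<\eps_0(a,d)$,
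\[
\eps^{-1-c_da^{1/(d-1)}}\le L_d(\eps,a)\le\eps^{-1-C_da^{1/(d-1)}}.
\]
If $a>1-1/d$, then $L_d(\eps,a)$ has the exact order $\eps^{-d}$.
\end{thm}

\begin{rem}\label{product}
The lower bounds are proved for the product $\ell(q)\|q\|_\infty$ and for all partitions into boxes. So neither theorem changes if we allow non-binary partitions, or if we replace the $4$ in Definition~\ref{defL} by a larger constant.
\end{rem}

\begin{thm}\label{estimator}
Let $d\ge2$ and $\eta>0$. For all large $N$ there is a binary partition with at most $N^{1/2+\eta}$ cells, depending only on $d,\eta,N$, and a histogram $\hat p_N$ on it, linear in $P_N$ and with integral one, such that the following holds. For i.i.d.\ samples from any continuous density $p$, almost surely
\[
\|\hat p_N-p\|_\infty\to0\qquad\text{and}\qquad\sqrt N\,\|\hat p_N-P_N\|_*\to0 .
\]
\end{thm}

For a probability measure $Q$ and a measurable $f$, the Koksma--Hlawka inequality of \cite{AD} states that $|\int f\,dQ-\int f\,dP_N|\le V_{HK}(f)\|Q-P_N\|_*$. This gives the following consequence at once.

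\begin{cor}
If $p$ is continuous and strictly positive, and $\theta>0$, then almost surely $\hat p_N$ is a probability density satisfying \eqref{goal} for all large $N$.
\end{cor}

The hard densities in Theorems~\ref{plane} and~\ref{general} depend on $\eps$. The last theorem treats a fixed density. Let $e(p,G)$ be the infimum of $\|q-p\|_*$ over all nonnegative histograms with $\ell(q)\|q\|_\infty\le G$.

\begin{thm}\label{fixed}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] For any sequence $\eta_N\to0$, a dense $G_\delta$ set of the strictly positive continuous densities, in the uniform norm, satisfies
\[
\limsup_{N\to\infty}\sqrt N\,e(p,N^{1/2+\eta_N})=\infty .
\]
\item[(ii)] Some continuous density satisfies
\[
\limsup_{N\to\infty}\sqrt N\,e(p,N^{d/2}/\log N)=\infty .
\]
\end{enumerate}
\end{thm}

\begin{rem}
Since $\|P_N-p\|_*=O_P(N^{-1/2})$, an estimator that satisfies \eqref{goal} is within $O_P(N^{-1/2})$ of $p$ in star discrepancy. Hence Theorem~\ref{fixed} applies to every bounded nonnegative histogram estimator with this property, however its cells and heights are chosen. Theorem~\ref{estimator} still applies to the density in (ii), with negative heights that tend to zero uniformly. The jump from $N^{1/2}$ to $N^{d/2}$ is therefore the cost of nonnegativity alone.
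\end{rem}

\section{Computational Aspects}
Computing $\hat p_N$ requires no evaluation of a discrepancy. We count the sample in the $\binom{T+d-1}{d-1}$ grids with $|\nu|=T$ and form cumulative sums. Each value $A_mP_N(x)$ with $m\in\cM$ can then be read from $2^d$ table entries. By Appendix~\ref{pfrep}, each height involves a bounded number of such averages. For fixed $d$ and $\eta\le1/4$, the total cost is $O(N)$ arithmetic operations.

The constants are large: the condition $K\ge U+1$ requires $\log N$ to be at least of order $T^2\log T$. The results describe what is possible asymptotically, and we report no experiments.

\section{Examples and Comparisons}\label{comparisons}
\textbf{1)} In the plane, Theorem~\ref{plane} gives the exponent $2$ for $a\in(\frac12,1)$, the exponent $\frac32$ for $a\in(\frac13,\frac12]$, and $\frac43$ for $a\in(\frac14,\frac13]$. Thus the regular grid is optimal exactly when the ratio $\max p/\min p$ is allowed to exceed two.

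\textbf{2)} Theorem 3 of \cite{YSW}, which also appears in \cite{LYW}, derives \eqref{goal} from a bound on the discrepancy within each cell. Its proof treats $V_{HK}$ as additive over cells, which is false for $d\ge2$. Indeed, cut $\Omega$ along $x_1$ into $N$ slabs with one sample point each. The cellwise condition holds for large $N$, but the resulting histogram has $\int x_2\,\hat p=\frac12$ whatever the data. The function $x_2$ has variation one on the cube and also on each slab. Lei, Qu, Shao and Xiong \cite{LQSX} prove a valid version, in which the right side of \eqref{goal} is multiplied by the number of cells. We use neither statement. Theorem~\ref{estimator} concerns a new estimator, and it does not decide the convergence of the algorithm in \cite{YSW}.

\textbf{3)} Every probability measure is within $O((\log n)^{d-1/2}/n)$ of some $n$-point set in star discrepancy \cite{ABN}. For $d\ge3$, Ullrich \cite{Ull} gives the worst-case lower bound $(\log n)^{d-1-o(1)}/n$. Replacing the points by tiny cubes gives histograms with $\eps^{-1-o(1)}$ cells. By Remark~\ref{product}, nonnegative histograms of this size need polynomially tall spikes in the worst case, however small the fixed contrast is. Sparse histograms have also been studied under other criteria, such as multiscale confidence sets on the line \cite{LMSW} and agnostic learning \cite{DLS}.

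\textbf{4)} Overlapping families of anisotropic grids are a classical way to avoid the exponent $d$. They appear as sparse grids \cite{BG} and as binnings for range queries \cite{CGS}. The closest analogue of our exponents concerns point sets that discretize the uniform norm of hyperbolic cross polynomials of degree $n$. Kashin and Temlyakov showed that $n^{1+c}$ points are needed for a fixed norming constant (see \cite{KKT}), and Dai and Prymak \cite{DP} showed that $O(n^{1+\eta})$ points suffice with a constant depending on $\eta$ and $d$. In these problems, different grids can be superposed at additive cost. The cells of a histogram must be disjoint, which is the difficulty addressed by Lemmas~\ref{rep} and~\ref{checker}.

\section{Conclusion and Future Work}
For strictly positive continuous densities, a binary histogram can attain the Monte Carlo rate and converge uniformly, with a sparsity exponent that does not depend on the dimension. Some questions remain: 1) What is the exact exponent for $d\ge3$ and $a\le1-1/d$? We have determined its excess over one only up to a factor depending on $d$. 2) How many cells are needed for a given modulus of continuity? 3) Is there a version of Algorithm~\ref{algo} with practical constants?

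\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{net}}
\begin{proof}
For $k<d$, split $[0,x_k)$ into at most $(b-1)T$ $b$-adic intervals of level at most $T$ and a remainder inside an interval of level $T$. Assign level $T$ to the remainder. This splits $[0,x)$ into at most $(bT)^{d-1}$ products with last factor $[0,x_d)$.

Let $v$ be the sum of the $d-1$ levels in one product. If $v\ge T$, the product lies in a $b$-adic box of volume $b^{-T}$. If $v<T$, cut its last factor at level $T-v$. The product becomes a disjoint union of $b$-adic boxes of volume $b^{-T}$ and a subset of one more. In both cases its $\rho$-measure is at most $Mb^{-T}$ in absolute value.
\end{proof}

\subsection{Proof of Lemma~\ref{rep}}\label{pfrep}
\begin{proof}
\emph{The partition.} Each step increases $|\nu|$ by at least $1$ and at most $d+1$. Hence a run has $n\le U+1\le K$ steps, and the final value $\nu^{n+1}$ of $\nu$ satisfies $U<|\nu^{n+1}|\le U+d+1$.

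Since $z^s\le K(\nu^s+\one)$, all points in the $b$-adic box of level $\nu^s+\one$ around $x$ have the same first $s$ steps. So the cells arise from the grid of level $\one$ by successive regular subdivisions, and they form a binary partition. Each cell has volume at least $b^{-(U+2d+1)}$, which bounds their number.

\emph{The weights.} Fix $x$ and $m\in\cM$. The sequence $h_s=|[m]\vee\nu^s|$ is nondecreasing, with increments at most $d+1$, and $h_1\le T<h_{n+1}$. Let $s_0$ be the first index with $h_{s_0}>T$. Step $s$ is executed whenever $h_s\le U$. By induction, the steps $s_0,\dots,s_0+d$ are all executed and have $h_s\le T+(d+1)^2=U$.

Every coordinate of $z^s$ increases strictly with $s$, so $m$ is blocked at most $d$ times. Thus $s(m)$ exists, and
\begin{equation}\label{wait}
s_0\le s(m)\le s_0+d .
\end{equation}
The vector $\sigma=[m]\vee\nu^{s(m)}$ satisfies $|[m]|\le T<|\sigma|\le U$. It therefore agrees with $\nu^{s(m)}$ in some coordinate, and it is a target. So $w_m$ is well defined and constant on cells, and
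\begin{equation}\label{wbound}
0\le w_m\le B\Big(1-\frac1{U+2}\Big)^{-(U+1)}\le3B .
\end{equation}

If $w_m(x)\ne0$, the run adopts the target $\sigma$ at step $s(m)$ and keeps it. As long as $\nu\le\sigma$ and $\nu\ne\sigma$, the run continues and the next value of $\nu$ is again at most $\sigma$. The run therefore passes through $\sigma$, and $[m]\le\nu^{n+1}$. So $\Delta_m\rho$ is constant on the cell of $x$. Hence $\cL\rho$ and $\cH\rho$ are histograms on the partition.

\emph{The averages.} Let $W_m$ be the range of $\Delta_m$. It consists of the functions that depend only on the first $m_k$ base-$B$ digits of each $x_k$, and that have mean zero in digit number $m_k$ of $x_k$ whenever $m_k\ge1$. We have $E_\nu=\sum_{[m]\le\nu}\Delta_m$, and $E_\nu$ annihilates $W_m$ unless $[m]\le\nu$. We use the product rule familiar from Haar functions (see \cite{BLV}):
\begin{equation}\label{prodrule}
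f\in W_m,\quad g\in W_z,\quad m_k\ne z_k\text{ for all }k\quad\Longrightarrow\quad fg\in W_{m\vee z}.
\end{equation}
It holds because, in each coordinate, one factor has mean zero in the last relevant digit and the other does not depend on that digit.

For $|\nu|\le T$ we have $E_\nu\sum_{m\in\cM}\Delta_m\rho=E_\nu\rho$. To prove $E_\nu\cL\rho=E_\nu\rho$, it remains to show that $E_\nu$ annihilates $(w_m-1)\Delta_m\rho$ for each $m\in\cM$. By telescoping, $w_m-1$ is the sum of the functions
\[
\psi=\ind\{(\omega_1,\dots,\omega_{s-1})=h\}\;\lambda_1\cdots\lambda_{s-1}\,(\lambda_s-1),
\]
taken over all $s$ and all histories $h$ after which step $s$ is executed.

Fix $s$ and $h$. The history determines $\nu^1,\dots,\nu^s$, the product $\lambda_1\cdots\lambda_{s-1}$, and which line of \eqref{weights} applies at step $s$. Its indicator involves only digits of $x_k$ before position $z^s_k$. The factor $\lambda_s-1$ is a function of $\omega_s$ with mean zero over the residues modulo $B$. It therefore has mean zero in each of the $d$ digits that make up $\omega_s$. Hence $\psi\in W_{z^s}$.

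Suppose that $\psi\not\equiv0$. Then $s\ge s(m)$, so $m$ is ripe at step $s$. We claim that it is not blocked. For $s=s(m)$ this holds by definition. For $s>s(m)$, the target has been $\sigma=[m]\vee\nu^{s(m)}$ since step $s(m)$, so line~\ref{skip} of the algorithm ensures $\nu^s_k\ne\sigma_k-1$ for every $k$. If $m_k=z^s_k$, then $[m]_k=\nu^s_k+1>\nu^{s(m)}_k$. This gives $\sigma_k=\nu^s_k+1$, a contradiction.

By \eqref{prodrule}, $\psi\,\Delta_m\rho\in W_{m\vee z^s}$. Since $|[m\vee z^s]|\ge|[m]\vee\nu^s|>T$, this function is annihilated by $E_\nu$. We conclude that $E_\nu\cL\rho=E_\nu\rho$, and \eqref{match} follows from \eqref{op}.

\emph{The heights.} Fix $x$ and suppose that some $w_m(x)$ is nonzero. Let $s$ be the last step with $\omega_s<J$, and let $\sigma$ be the target adopted at that step. By \eqref{weights}, the nonzero weights at $x$ are all equal, and they belong to the indices in
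\[
\cG=\{m\in\cM:\ s(m)=s,\ [m]\vee\nu^s=\sigma\}.
\]
Put $t=\max(1,s-d-1)$. By \eqref{wait}, a vector $m\in\Nz^d$ lies in $\cG$ if and only if
\begin{enumerate}
\item[(a)] $|[m]\vee\nu^t|\le T$;
\item[(b)] $s$ is the first of the steps $t,\dots,s$ at which $m$ is ripe and not blocked;
\item[(c)] $[m]\vee\nu^s=\sigma$.
\end{enumerate}
These conditions depend on $m_k$ only through $\max([m]_k,\nu^t_k)$ and through which of $z^t_k,\dots,z^s_k$, if any, equals $m_k$. Under (c), this maximum lies between $\sigma_k-(d+1)^2$ and $\sigma_k$. Each of its values corresponds to an interval of values of $m_k$. After we single out the at most $d+2$ points $z^t_k,\dots,z^s_k$, there are at most $(d+3)^2$ intervals in each coordinate. Hence $\cG$ is a disjoint union of at most $(d+3)^{2d}$ products of integer intervals.

On each product, the sum of the $\Delta_m\rho$ telescopes to at most $2^d$ terms $\pm A_{m'}\rho$ with $m'\in\cM$. Each term is bounded by $\|\rho\|_{(T)}$, because $A_{m'}=A_{m'}E_{[m']}$. By \eqref{wbound} and \eqref{param},
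\[
\|\cL\rho\|_\infty\le\Lambda\|\rho\|_{(T)},\qquad\Lambda=3B\,2^d(d+3)^{2d}=O_d(T^{d-1}).
\]
Since $T\ge d$, we have $\|E_\one\rho\|_\infty\le\|\rho\|_{(T)}$, and so $\|\cH\rho\|_\infty\le(1+2\Lambda)\|\rho\|_{(T)}$. Now \eqref{stable} follows from
\[
\cH\rho-p=\cH(\rho-p)+(E_\one p-p)+\cL(p-E_\one p).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{checker}}
\begin{proof}
Denote the coordinates by $x,y$. Write $M=\max p\le2$ and $p_{i,j}=E_{(i,j)}p$. A \emph{test rectangle} is a $b$-adic rectangle of level $(k,T+1-k)$ with $1\le k\le T$. We write $F\sim F'$ if $F$ and $F'$ have the same integral over every test rectangle. We shall construct $q\sim p$.

For $1\le i,j\le T-1$ put
\[
X_j=p_{T+1-j,\,j}-p_{T-j,\,j},\qquad Y_i=p_{i,\,T+1-i}-p_{i,\,T-i}.
\]
The function $X_j$ has zero integral in $x$ over every interval of level $T-j$. Likewise $Y_i$ has zero integral in $y$ over every interval of level $T-i$. For $i,j\ge1$ with $i+j\le T+1$, we use the combination formula of sparse grids \cite{BG}:
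\[
S_{i,j}=\sum_{k=i}^{T+1-j}p_{k,\,T+1-k}-\sum_{k=i}^{T-j}p_{k,\,T-k}.
\]
If $i+j\le T$, then $S_{i,j}=S_{i+1,j}+Y_i=S_{i,j+1}+X_j$. Thus, for every $k$,
\[
S_{1,1}=p_{k,\,T+1-k}+\sum_{i<k}Y_i+\sum_{j\le T-k}X_j .
\]
Both sums integrate to zero over rectangles of level $(k,T+1-k)$. Hence $S_{1,1}\sim p$.

\emph{Checkerboards.} For $s=2,\dots,T$ we construct a binary partition and a function $F_s\sim p$. Each cell $R$ has a label $(i,j,\alpha,\beta)$ of positive integers with $i+j=\alpha+\beta=s$. It is a cell of the regular grid with mesh $b^{-i}/(s-1)!$ in $x$ and $b^{-j}/(s-1)!$ in $y$, and on $R$
\[
F_s=S_{i,j}+(\alpha-1)X_j+(\beta-1)Y_i .
\]
For $s=2$, take the $b\times b$ grid with all labels $(1,1,1,1)$, so that $F_2=S_{1,1}$.

Let $s<T$. Cut $R$ into $s\times s$ equal rectangles, and colour the one in position $(v,v')$ black if $(v+v')\bmod s<\alpha$ and white otherwise. Every row and column then has exactly $\alpha$ black rectangles. Cut each black rectangle into $b$ equal parts in $x$, and label them $(i+1,j,s,1)$. Cut each white rectangle into $b$ equal parts in $y$, and label them $(i,j+1,1,s)$. On $R$ we get
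\[
F_{s+1}-F_s=\xi\,(X_j-Y_i),\qquad\xi=(s\,\ind_{\rm black}-\alpha)\,\ind_R .
\]
The function $\xi$ has zero integral along every horizontal and every vertical line.

Consider a test rectangle of level $(k,T+1-k)$. If $T+1-k\le j$, its vertical side contains or misses that of $R$. Since $X_j$ does not depend on $y$ in $R$, the integral of $\xi X_j$ in $y$ vanishes. Otherwise $k\le T-j$. Since $s!$ divides $b$ and $i+1\le T-j$, the function $\xi$ is constant in $x$ on intervals of level $T-j$. So the integral of $\xi X_j$ in $x$ vanishes. Thus $\xi X_j\sim0$, and by symmetry $\xi Y_i\sim0$. Hence $F_{s+1}\sim p$.

\emph{The last step.} On a cell $R=I_1\times I_2$ of stage $T$ we have
\[
F_T=\alpha\,p_{i+1,j}+\beta\,p_{i,j+1}-(T-1)\,p_{i,j},\qquad\alpha+\beta=T.
\]
All three averages lie in $[(1-1/T)M,M]$, so $0\le F_T\le2M$. On $R$ we can write $F_T=f(x)+g(y)$, where $f$ and $g$ are step functions with at most $b$ pieces. Move a constant between them so that $\min f=0$. Then $0\le f,g\le2M$.

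Slide an interval of length $|I_1|/2$ from the left half of $I_1$ to the right half. By continuity, in some position $I_1'$ it carries half of $\int_{I_1}f$. (This is a simple case of necklace halving \cite{HR}.) Choose $I_2'\subset I_2$ for $g$ in the same way. On $R$ define
\[
q=\begin{cases}
2f(x)&\text{on }(I_1'\times I_2')\cup\big((I_1\setminus I_1')\times(I_2\setminus I_2')\big),\\
2g(y)&\text{elsewhere.}
\end{cases}
\]
Then $0\le q\le4M$, and $q$ has the same integral as $F_T$ along every horizontal and every vertical section of $R$.

Since $i+j=T$, every test rectangle has $k\le i$ or $T+1-k\le j$. Its intersection with $R$ is therefore a union of full sections. Hence $q\sim p$, and in particular $\int q=1$. There are $((T-1)!)^2b^T$ cells $R$. Each is cut into at most $3\times3$ rectangles, and each of these into at most $b$ strips. This proves the bound on $\ell(q)$.

\emph{The discrepancy.} For $k\ge1$, let $x^{(k)}$ and $y^{(k)}$ be $x$ and $y$ rounded down to multiples of $b^{-k}$, and put $x^{(0)}=0$. The set
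\[
\bigcup_{k=1}^T\,[x^{(k-1)},x^{(k)})\times[0,y^{(T+1-k)})
\]
is a disjoint union of test rectangles. It covers $[0,x)\times[0,y)$ except for an area of at most $(T+1)b^{-T}$. Since $|q-p|\le4M\le8$, the lemma follows.
\end{proof}

\subsection{Proof of Lemma~\ref{groove}}
\begin{proof}
Put $r=1$ for the first claim, and $r=d-1$ for the second, in which $S=d$. In both cases $\delta=(a-r/S)/8$ is positive. Let $\kappa=\delta/(16S\|p_0\|_\infty)$.

Choose smooth $1$-periodic functions $\phi$ and $\chi$ as follows. The function $\phi$ is nonnegative, has mean one, and vanishes at distance more than $\kappa$ from $\mathbb Z$. The function $\chi$ takes values in $[0,1]$, equals $0$ within distance $\kappa$ of $\mathbb Z$, and equals $1$ at distance more than $2\kappa$. For each of the $S$ vectors $\sigma\in\Nz^d$ with $|\sigma|=T$, put
\[
\phi_\sigma(x)=\phi\Big(\sum_kb^{\sigma_k}x_k\Big),\qquad\text{and let}\qquad
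u(x)=1-\prod_{|\sigma|=T}\chi\Big(\sum_kb^{\sigma_k}x_k\Big).
\]
Then $\int u\le4S\kappa$, so $Z=\int p_0(1-au)\ge1-\delta/4$.

The function $\phi_\sigma$ has mean one on each cube of level $\one$, because some $\sigma_k\ge1$. Hence $\int p_0\phi_\sigma\to1$ as $b\to\infty$. Since $u=1$ on the support of $\phi_\sigma$, for large $b$ we have
\[
\int p\,\phi_\sigma=\frac{1-a}{Z}\int p_0\phi_\sigma\le1-a+\delta .
\]

For smooth $f$, apply the identity $f(y)=f(1)-\int_0^1f'(x)\ind\{y<x\}\,dx$ in every variable and integrate against a signed measure $\rho$. This gives
\[
\Big|\int f\,d\rho\Big|\le\|\rho\|_*\sum_{V\subseteq\{1,\dots,d\}}\|\partial_Vf\|_\infty,\qquad\partial_V=\prod_{k\in V}\partial_k .
\]
For $f=\phi_\sigma$ the sum is at most $C_\phi b^T$, where $C_\phi$ does not depend on $b$. Let $Q$ be the measure with density $q$. If $c$ is small and $\|q-p\|_*\le cb^{-T}$, we obtain
\[
|Q(\Omega)-1|\le\delta,\qquad\int q\,\phi_\sigma\le1-a+2\delta .
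\]

Call a cell of $q$ \emph{$\sigma$-fine} if its $k$th side has length at most $b^{-\sigma_k}/\delta$ for every $k$. Let $F_\sigma$ be the union of these cells. If a cell $R$ is not $\sigma$-fine, then whole periods of $\phi_\sigma$ cover at least a fraction $1-\delta$ of one of its sides, so $\int_R\phi_\sigma\ge(1-\delta)|R|$. Since $q$ and $\phi_\sigma$ are nonnegative,
\[
(1-\delta)\,Q(\Omega\setminus F_\sigma)\le1-a+2\delta .
\]
Hence $Q(\Omega\setminus F_\sigma)\le1-a+4\delta$ and $Q(F_\sigma)\ge a-5\delta$.

Let $D$ be the union of the cells that are $\sigma$-fine for more than $r$ vectors $\sigma$. Then
\[
S(a-5\delta)\le\sum_\sigma Q(F_\sigma)\le r(1+\delta)+S\,Q(D),
\]
so $Q(D)\ge2\delta$. Distinct $\sigma,\sigma'$ satisfy $|\sigma\vee\sigma'|\ge T+1$. Every cell in $D$ therefore has volume at most $\delta^{-d}b^{-T-1}$, and
\[
2\delta\le Q(D)\le\ell(q)\,\|q\|_\infty\,\delta^{-d}b^{-T-1}.
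\]
For the second claim, the cells in $D$ are fine for all $d$ unit vectors, so their volumes are at most $\delta^{-d}b^{-d}$.
\end{proof}

\subsection{Proof of Theorems~\ref{plane} and~\ref{general}}
\begin{proof}
\emph{Lower bounds.} Apply Lemma~\ref{groove} with $p_0=1$ and $b=\lfloor(c/\eps)^{1/T}\rfloor$. The resulting density lies in $\mathcal P_a$ and is at most $2$. So $L_d(\eps,a)$ is at least a constant times $\eps^{-1-1/T}$ whenever $aS>1$.

For $d=2$ we have $S=T+1$, and we take $T=\lfloor1/a\rfloor$. In general $S>(T/d)^{d-1}$, and we take $T=\lceil d\,a^{-1/(d-1)}\rceil$. This gives the lower bound with $c_d=1/(3d)$. If $a>1-1/d$, the second claim of the lemma gives the order $\eps^{-d}$.

\emph{Upper bounds.} The histogram $E_\one p$ has $b^d$ cells and satisfies $\|E_\one p-p\|_*\le d\max p/b$. Hence $L_d(\eps,a)=O(\eps^{-d})$ for every $a$. This settles the case $a>1-1/d$, and in particular Theorem~\ref{plane} for $a>1/2$. For $d=2$ and $a\le1/2$, apply Lemma~\ref{checker} with $T=\lfloor1/a\rfloor$ and $b$ of order $\eps^{-1/T}$. This completes the proof of Theorem~\ref{plane}.

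For general $d$, take $C$ from Lemma~\ref{rep} and let $T=\lfloor(2Ca)^{-1/(d-1)}\rfloor$. If $T<2d$, then $a$ is bounded below in terms of $d$, and the regular grid suffices for large $C_d$. So assume $T\ge2d$. Then $a\le1/2$, and every $p\in\mathcal P_a$ has $M=\max p\le2$.

Put $q=\cH p$. Since $\|p-E_\one p\|_\infty\le aM$, inequality \eqref{stable} gives $\|q-p\|_\infty\le M/2\le\min p$. Thus $0\le q\le3M/2$. By \eqref{match} and Lemma~\ref{net}, $\int q=1$ and $\|q-p\|_*\le T^{d-1}b^{d-1-T}$. Choose the least $K$ for which this bound is at most $\eps$. For small $\eps$ we have $K\ge U+1$, and
\[
\ell(q)\le b^{T+C}=O_{a,d}\big(\eps^{-(T+C)/(T-d+1)}\big).
\]
The exponent is at most $1+2(C+d)/T=1+O_d(a^{1/(d-1)})$. For small $\eps$, the constant factor is absorbed by enlarging $C_d$.
\end{proof}

\subsection{Proof of Theorem~\ref{estimator}}
\begin{proof}
We may assume $\eta\le1/4$. Fix $T>d$ with $\frac{T+C}{2(T-d)}<\frac12+\eta$. Let $b=B^K$ be the least power of $B$ with $b^{T-d}\ge\sqrt N$. For large $N$ we have $K\ge U+1$ and $b^{T+C}\le N^{1/2+\eta}$. Put $\hat p_N=\cH P_N$. It has integral one by \eqref{match}.

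There are $O(N)$ $b$-adic boxes $I$ with $|\nu|\le T$, and each has volume at least $N^{-3/4}$. For each of them, Bernstein's inequality gives
\[
\Pr\Big\{\Big|P_N(I)-\int_Ip\,\Big|>N^{-1/9}|I|\Big\}\le2\exp(-c_pN^{1/36}),
\]
where $c_p>0$ depends only on $\|p\|_\infty$. By the Borel--Cantelli lemma, $\|P_N-p\|_{(T)}\to0$ almost surely. Also $\|p-E_\one p\|_\infty\to0$, since $p$ is continuous and $b\to\infty$. Hence \eqref{stable} gives $\|\hat p_N-p\|_\infty\to0$ almost surely.

Now apply Lemma~\ref{net} to $\rho=\hat p_N-P_N$ with $M=\|\hat p_N\|_\infty+\|P_N\|_{(T)}$, which is almost surely bounded. We obtain
\[
\|\hat p_N-P_N\|_*=O(b^{d-1-T})=O(b^{-1}N^{-1/2}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{fixed}}
\begin{proof}
(i) The strictly positive continuous densities form an open subset of the complete metric space of continuous densities, so Baire's theorem applies to them. The function $e(\cdot,G)$ is $1$-Lipschitz. Hence the sets
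\[
O_k=\big\{p:\ \sqrt N\,e(p,N^{1/2+\eta_N})>k\ \text{ for some }N\ge k\big\}
\]
are open, and it suffices to show that they are dense.

Given $p_0$ and a small $a>0$, choose $T$ with $aS>1$. For large $N$, take $p$ from Lemma~\ref{groove} with $b=\lfloor N^{1/(2T+1)}\rfloor$. This density is strictly positive. Since $1-a\le Z\le1$, it satisfies $\|p-p_0\|_\infty\le\|p_0\|_\infty\,a/(1-a)$. For large $N$ we have $cb^{T+1}>N^{1/2+\eta_N}$, and therefore
\[
\sqrt N\,e(p,N^{1/2+\eta_N})\ge c\sqrt N\,b^{-T}>k .
\]
Thus $p\in O_k$.

(ii) Fix a continuous density $p_0$ that vanishes on the boundary of the cube. Fix disjoint cubes $R_1,R_2,\dots\subset\Omega$, and masses $\mu_i$ that are proportional to $2^{-i}|R_i|$ and sum to one. Let $p_i$ be the density from Lemma~\ref{groove} with $T=1$, $a=1$ and a base $b_i$ to be chosen. On $R_i$, let $p$ be the rescaled copy of $p_i$ with mass $\mu_i$, and put $p=0$ elsewhere. Since $p_i\le2p_0$, these copies vanish on the boundaries of their cubes and have heights $O(2^{-i})$. So $p$ is a continuous density.

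Let $q$ be a nonnegative histogram. Restrict it to $R_i$ and undo the rescaling. The result is a nonnegative histogram $q_i$ with
\[
\ell(q_i)\le\ell(q),\qquad\|q_i\|_\infty\le\frac{|R_i|}{\mu_i}\|q\|_\infty,\qquad\|q_i-p_i\|_*\le\frac{2^d}{\mu_i}\|q-p\|_* .
\]
By Lemma~\ref{groove} there is $c_i>0$, independent of all the bases, such that
\[
\|q-p\|_*\le c_i/b_i\quad\Longrightarrow\quad\ell(q)\,\|q\|_\infty\ge c_ib_i^d .
\]
Put $N_i=\lceil(ib_i/c_i)^2\rceil$. Choose $b_i$ so large that $N_i\ge i$ and $N_i^{d/2}/\log N_i<c_ib_i^d$. Then
\[
\sqrt{N_i}\;e(p,N_i^{d/2}/\log N_i)\ge\sqrt{N_i}\,c_i/b_i\ge i.\qedhere
\]
\end{proof}

\end{document}
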